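# On the worst-case efficiency of conditional subgradient methods for linear programs: a threshold at half of the normal element

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional subgradient methods add a normal cone element to the subgradient before taking a projected step. We study the method that adds a fixed fraction $\theta\in(0,1]$ of the element which makes the sum shortest. The case $\theta=1$ is the subgradient projection method of Larsson, Patriksson and Strömberg. For linear objectives over polytopes of unrestricted dimension, we determine the order of the worst-case error of the best iterate after $N$ steps, under the best step lengths. It is $(\theta/(1-\theta))^N$ for $\theta<1/2$, $N^{-3/2}$ for $\theta=1/2$, and $N^{-1/2}$ for $\theta>1/2$. First, we give step lengths that attain these rates. Secondly, given $\theta$, $N$ and an arbitrarily small positive floor on the step lengths, we construct one linear program in dimension $N+4$ on which the matching lower bound holds for all step lengths above the floor. For $\theta>1/2$ and predetermined non-increasing step lengths, the exact leading constant is $\sqrt{2\theta}-1$, for unit cost vectors and diameter at most one.

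*Keywords:* Convex programming; Linear programming; Conditional subgradients; Lower complexity bounds

## 1. Introduction

Consider the convex program to

$$\underset{x\in X}{\text{minimize}}\ f(x),\tag{P}$$

where $X\subseteq\mathbb R^n$ is closed and convex and $f:\mathbb R^n\to\mathbb R$ is convex and differentiable. We assume that (P) has a solution $x^*$, with value $f^*$. The norm $\|\cdot\|$ is Euclidean, $\operatorname{proj}(x,S)$ is the projection of $x$ onto a closed convex set $S$, and $N_X(x)$ is the normal cone to $X$ at $x$.

Larsson et al. [7] prove convergence results for methods in which an element of $N_X(x)$ is added to an approximate subgradient, and apply them to saddle-point problems. Their results do not distinguish between different bounded choices of this element. The reason for including it is numerical: in the experiments of [6], convergence was faster with the choice

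$$\nu(x):=\operatorname{proj}(-\nabla f(x),N_X(x))$$

(there with a subgradient in place of the gradient). The vector $g(x):=\nabla f(x)+\nu(x)$ is the shortest element of $\nabla f(x)+N_X(x)$, and $-g(x)$ is the projection of $-\nabla f(x)$ onto the tangent cone. By the optimality conditions for projection onto a cone, $\nu=\nu(x)$ if and only if

$$\nu\in N_X(x),\qquad \nu^{\mathrm T}(\nabla f(x)+\nu)=0,\qquad p^{\mathrm T}(\nabla f(x)+\nu)\ge0\quad\forall p\in N_X(x).\tag{1}$$

For a fixed $\theta\in[0,1]$, a point $x^0\in X$ and step lengths $\alpha_t>0$, we study the method

$$x^{t+1/2}:=x^t-\alpha_t\big(\nabla f(x^t)+\theta\nu(x^t)\big),\qquad x^{t+1}:=\operatorname{proj}(x^{t+1/2},X).\tag{2}$$

This is an instance of [7, Eq. (6)] with exact subgradients. It is the ordinary projected gradient method for $\theta=0$, and the subgradient projection method of [6] for $\theta=1$. We measure its error by

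$$\Delta_N:=\min_{0\le t\le N}f(x^t)-f^*,\qquad N\ge1.$$

How far can the results of [7] be improved when the objective is as simple as possible? Call (P) a *normalized linear program* if $f(x)=c^{\mathrm T}x$ with $\|c\|=1$, and $X$ is a polytope of diameter at most one. For $\theta=0$, one sufficiently long step solves such a program to any prescribed accuracy. Any slowness of (2) is therefore caused by the normal element. The following example shows that this element can do harm.

**Example 1** (*cycling*). Let $\theta>1/2$ and $0<\delta<\sqrt{2\theta-1}$. Minimize $x_2$ over $X=\{x\in\mathbb R^2\mid x_2\ge\delta|x_1|\}$ with a constant step length $\alpha>0$, starting from

$$x^0=(\xi,\delta\xi),\qquad \xi:=\frac{\alpha\delta(2\theta-1-\delta^2)}{2(1+\delta^2)}>0.$$

Then $\nu(x^0)=(\delta,-1)/(1+\delta^2)$, and

$$x^{1/2}-(-\xi,\delta\xi)=\alpha\,\frac{1+\delta^2-\theta}{1+\delta^2}\,(-\delta,-1).$$

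This vector is normal to $X$ at $(-\xi,\delta\xi)$. By symmetry, the iterates alternate forever between the non-optimal points $(\pm\xi,\delta\xi)$.

We show that no step length rule removes the difficulty in the worst case, and that $\theta=1/2$ is the exact threshold. Write

$$r:=\frac{\theta}{1-\theta}\quad(\theta<1/2),\qquad \sigma:=\sqrt{2\theta}-1\quad(\theta>1/2).$$

We obtain the following bounds on $\Delta_N$ for normalized linear programs.

| Case | Lower bound | Upper bound |
|---|---|---|
| $0<\theta<1/2$ | $\theta(1-r)^{3/2}r^N/23$ | $r^N$ |
| $\theta=1/2$ | $N^{-3/2}/102$ | $N^{-3/2}$ |
| $1/2<\theta\le1$ | $(2\theta-1)/\big(\sqrt8(\sqrt N+2)\big)$ | $\sigma/\sqrt N+1/(2N)$ |
| $1/2<\theta\le1$, non-increasing steps | $\sigma/\sqrt{N+1}$ | $\sigma/\sqrt N+1/(2N)$ |

The upper bounds use predetermined step lengths. Each lower bound holds on a program of dimension at most $N+4$, which depends only on $\theta$, $N$ and a number $\underline\alpha>0$. It holds simultaneously for all step lengths $\alpha_t\ge\underline\alpha$ (non-increasing ones in the last row), even if they are chosen with full knowledge of the program. The number $\underline\alpha$ is arbitrary and does not enter the bounds.

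Thus, on linear programs the subgradient projection method has the same worst-case order, $N^{-1/2}$, as subgradient methods have on general non-smooth problems. Adding less than half of the normal element permits geometric convergence, at a rate independent of the polytope.

Section 2 establishes the upper bounds, together with one for smooth objectives. Section 3 constructs the programs that give the lower bounds.

## 2. Convergence rates of conditional subgradient optimization

Put $F_t:=f(x^t)-f^*$ and $D_t:=\|x^t-x^*\|$. The projection in (2) satisfies

$$p:=(x^{t+1/2}-x^{t+1})/\alpha_t\in N_X(x^{t+1}).\tag{3}$$

Whenever $x^{t+1}=x^t-\alpha_t(a+b)$, squaring both sides of $x^t-x^*-\alpha_ta=x^{t+1}-x^*+\alpha_tb$ gives

$$D_{t+1}^2=D_t^2-2\alpha_ta^{\mathrm T}(x^t-x^*)-2\alpha_tb^{\mathrm T}(x^{t+1}-x^*)+\alpha_t^2\big(\|a\|^2-\|b\|^2\big).\tag{4}$$

The usual analysis takes $b=p$ and discards $-\|b\|^2$. We keep this term and compare it with $\|g(x^{t+1})\|^2$.

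### 2.1. Linear objective, predetermined step lengths

**Proposition 2** (one-step inequality). *Let $f(x)=c^{\mathrm T}x$ with $\|c\|=1$, and put $s_t:=\|g(x^t)\|^2\in[0,1]$. For every $k>0$, the method (2) satisfies*

$$2\alpha_t\big[(1-k)F_t+kF_{t+1}\big]\le D_t^2-D_{t+1}^2+R_t,\tag{5}$$

*where*

$$R_t:=\alpha_t^2\big[(1-\theta-k)^2+\theta(2-\theta-2k)s_t-k^2s_{t+1}\big].$$

**Proof.** Let $a:=c+\theta\nu(x^t)=(1-\theta)c+\theta g(x^t)$. By (1), $c^{\mathrm T}g(x^t)=s_t$, so that

$$\|a\|^2=(1-\theta)^2+\theta(2-\theta)s_t,\qquad c^{\mathrm T}a=1-\theta+\theta s_t.$$

We apply (4) with $b=p$. The definition of the normal cone gives $a^{\mathrm T}(x^t-x^*)\ge F_t$ and $p^{\mathrm T}(x^{t+1}-x^*)\ge0$. Since $p/k\in N_X(x^{t+1})$, we have $k^2s_{t+1}\le\|kc+p\|^2$, that is,

$$-\|p\|^2\le k^2+2k\,c^{\mathrm T}p-k^2s_{t+1}.$$

Finally, $c^{\mathrm T}p=(F_t-F_{t+1})/\alpha_t-c^{\mathrm T}a$. Substituting these relations in (4) gives (5). □

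**Theorem 3** (upper bounds). *Let $f(x)=c^{\mathrm T}x$ with $\|c\|=1$, let $D_0\le1$, and let $\{x^t\}$ be generated by (2).*

(a) *If $0<\theta<1/2$ and $\alpha_t=r^{-t}/\theta$, then $\Delta_N\le r^N$.*

(b) *If $\theta=1/2$ and $\alpha_t=2(t+1)/\sqrt N$, then $\Delta_N\le N^{-3/2}$.*

(c) *If $1/2<\theta\le1$ and $\alpha_t=(N\sigma^2+1/4)^{-1/2}$, then $\Delta_N\le\sigma/\sqrt N+1/(2N)$.*

**Proof.** In each case we choose $k=k_t\in(0,1]$ so that $\sum_{t<N}R_t\le1$. Summing (5) then yields

$$\Delta_N\le\Big(\sum_{t<N}\alpha_t\Big)^{-1}.$$

(a) Take $k=1-\theta$. Then $R_t=r^{-2t}s_t-r^{-2(t+1)}s_{t+1}$, and the sum is at most $s_0\le1$. Hence $\Delta_N\le1/\alpha_{N-1}=(1-\theta)r^N$.

(b) Take $k_t=\frac12+\frac1{2(t+1)}$. Then

$$NR_t=1+(t^2-1)s_t-(t+2)^2s_{t+1}\le1+t^2s_t-(t+1)^2s_{t+1}.$$

So $\sum_{t<N}R_t\le1$, while $\sum_{t<N}\alpha_t=\sqrt N(N+1)$.

(c) Take $k=\sqrt{2\theta}-\theta=(1-\sigma^2)/2$. Since $(\theta+k)^2=2\theta$, we have $\theta(2-\theta-2k)=k^2$. Therefore $R_t=\alpha_t^2[\sigma^2+k^2(s_t-s_{t+1})]$, and the sum is at most one because $k\le1/2$. Hence $\Delta_N\le(N\sigma^2+1/4)^{1/2}/N$, which implies the claim. □

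**Remark 4** (*relations*). For $\theta=0$ and linear $f$, (2) is the proximal point method. Taking $k=1$ in (5) gives the known bound $\Delta_N\le D_0^2/(2\sum_{t<N}\alpha_t)$; see Güler [4]. The step lengths in (a) and (b) increase, whereas those of [7] tend to zero.

### 2.2. Smooth objective, constant step length

Below the threshold, the cycling of Example 1 disappears for every smooth objective, provided that the step length is small enough.

**Theorem 5** (convergence without vanishing step lengths). *Let $\nabla f$ be Lipschitz continuous with constant $L$, let $0\le\theta<1/2$, and let $\alpha_t=\alpha$ with $\alpha L\le\frac23(1-2\theta)$. Then the method (2) gives $f(x^t)\to f^*$ and*

$$\Delta_N\le\frac{D_0^2+\alpha^2\|\nabla f(x^0)\|^2/4}{2\alpha N}.$$

**Proof.** Fix $t$, let $p$ be given by (3), and put

$$g:=g(x^t),\qquad q:=\nabla f(x^t)+\frac p{1-\theta},\qquad d:=\theta g+(1-\theta)q.$$

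Then $x^{t+1}=x^t-\alpha d$, and $\|d\|^2\le S:=\theta\|g\|^2+(1-\theta)\|q\|^2$. Let $\ell:=\alpha L\le1$. Convexity and the Lipschitz condition give

$$g^{\mathrm T}(x^t-x^*)\ge F_t,\qquad q^{\mathrm T}(x^{t+1}-x^*)\ge\nabla f(x^t)^{\mathrm T}(x^{t+1}-x^*)\ge F_{t+1}-\tfrac12\alpha\ell S.$$

By the minimality of $g(x^{t+1})$, we have $\|g(x^{t+1})\|\le\|q\|+\ell\|d\|$, and hence $\|g(x^{t+1})\|^2\le(1+\ell)(\|q\|^2+\ell S)$. With $B:=\theta(1-\theta)\le1/4$, it follows that

$$B\big(\|g(x^{t+1})\|^2-\|q\|^2\big)\le(\theta+\tfrac12)\ell S.$$

We also have the identity

$$\theta^2\|g\|^2-(1-\theta)^2\|q\|^2+B\big(\|q\|^2-\|g\|^2\big)=-(1-2\theta)S.$$

Put $V_t:=D_t^2+\alpha^2B\|g(x^t)\|^2$. Applying (4) with $a=\theta g$ and $b=(1-\theta)q$, we obtain

$$V_{t+1}-V_t+2\alpha\big[\theta F_t+(1-\theta)F_{t+1}\big]\le\alpha^2S\big[\tfrac32\ell-(1-2\theta)\big]\le0.$$

Summation shows that $\sum_tF_t<\infty$ and $2\alpha N\Delta_N\le V_0$. Since $\|g(x^0)\|\le\|\nabla f(x^0)\|$, both claims follow. □

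**Remark 6** (*relations*). For linear $f$, the decomposition $d=\theta g+(1-\theta)q$ presents (2) as a mixture of an explicit and an implicit step. That such mixtures lose stability when the explicit weight exceeds $1/2$ is classical for stiff differential equations [5]. The same threshold appears as the limit $2$ on the relaxation factor in the proximal point method [3]. In (2), however, the implicit subgradient is replaced by the shortest one before the next step. This is what makes every value of $k$ available in Proposition 2, and it leads to the exponent $3/2$ and the constant $\sigma$.

## 3. Lower bounds on linear programs

For non-smooth objectives, the order $N^{-1/2}$ is optimal by the results of Nemirovski and Yudin [9]. The exact constant is given by Drori and Teboulle [2], and sharp constants for particular diminishing step lengths by Zhu et al. [12]. These bounds rest on the non-smoothness of the objective, and do not apply when it is linear. The analyses of conditional subgradient methods in [1,6,7] give sufficient conditions for convergence.

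For $\theta=1$, the iteration (2) is also used in low-rank optimization, following Schneider and Uschmajew [10]. Levin et al. [8] show that it can fail there, but also that the geometric cause of their failure is absent from convex sets. We know of no earlier lower complexity bound for (2) with a linear objective and $\theta>0$.

We borrow two ideas: the method uncovers one new coordinate per iteration, as in [9], and a polyhedron is built from prescribed points and normals, as in Taylor et al. [11]. The additional difficulty here is that we cannot choose the normal elements. They must be the ones determined by (1), on a single polytope, for a continuum of step length sequences.

### 3.1. Preliminaries

Fix $N\ge1$ and $\theta\in(0,1]$. Let $c,e_0,\dots,e_{N-1}$ be distinct members of an orthonormal basis of $\mathbb R^n$. A *template* consists of vectors $\nu^0,\dots,\nu^{N-1}$, $p^1,\dots,p^N$ and $z$, and positive numbers $\sigma_0,\dots,\sigma_{N-1}$, which satisfy the following relations whenever the vectors in them are defined:

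$$(\nu^t)^{\mathrm T}(c+\nu^t)=0,\qquad (p^t)^{\mathrm T}(c+\nu^t)\ge0,\qquad c^{\mathrm T}p^t<0,\tag{T1}$$

$$-(c+\theta\nu^t)=\sigma_te_t+p^{t+1},\tag{T2}$$

$$e_i^{\mathrm T}\nu^t=0,\qquad e_i^{\mathrm T}p^t=0\qquad(i<t),\tag{T3}$$

$$c^{\mathrm T}z=-1,\qquad z^{\mathrm T}\nu^t\le0,\qquad z^{\mathrm T}p^t\le0.\tag{T4}$$

We write $A_0:=\{\nu^0\}$, $A_t:=\{\nu^t,p^t\}$ for $0<t<N$, and $A_N:=\{p^N\}$.

The search direction in iteration $t$ will be the vector in (T2). The projection will cancel almost all of the part along $p^{t+1}$, leaving a move along $e_t$ that does not change the objective. The vector $z$ points to a better feasible point. By (T2) and (T4), $\sigma_te_t^{\mathrm T}z\ge1$, so $e_t^{\mathrm T}z>0$.

**Lemma 7** (a template yields a polytope). *Let a template be given, and let $\underline\alpha>0$ and $0<H<h<1/\|z\|$. Let $\mathcal S$ be a non-empty subset of $[\underline\alpha,\infty)^N$, and for $(\alpha_0,\dots,\alpha_{N-1})\in\mathcal S$ put*

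$$\lambda_t:=\min\{\alpha_t\sigma_t,\ h\,e_t^{\mathrm T}z\}.$$

*Suppose that there is a $\mu>0$ such that, for all sequences in $\mathcal S$,*

$$\sum_{i=j}^{t-1}\lambda_i\,a^{\mathrm T}e_i\le-\mu,\qquad 0\le j<t\le N,\quad a\in A_j.\tag{6}$$

*Then there is a normalized linear program in $\mathbb R^n$, with $0\in X$, on which the method (2) started at $0$ gives $\Delta_N\ge H$ for every sequence in $\mathcal S$.*

**Proof.** We define $X$ and candidate iterates, find the constraints that are active at each candidate, and then verify that the method generates these candidates.

The coordinate box $B_0$ with opposite corners $0$ and $hz$ has diameter $h\|z\|<1$. Choose a box $B$ of diameter at most one which contains $B_0$ in its interior. For a small $\eta\in(0,\min\{1,\underline\alpha\})$, put

$$\eta_t:=\eta^{N-t},\qquad w^0:=0,\qquad w^{t+1}:=w^t+\eta_tp^{t+1}\qquad(0\le t<N).$$

Then $w^t=O(\eta)$. Here and below, the implied constants depend on the template only, so one value of $\eta$ will serve all of $\mathcal S$. Let $X$ consist of the points $x\in B$ such that

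$$a^{\mathrm T}(x-w^j)\le0,\qquad a\in A_j,\quad0\le j\le N,\tag{7}$$

$$e_j^{\mathrm T}(x-w^j)\le h\,e_j^{\mathrm T}z,\qquad0\le j<N.\tag{8}$$

For a sequence in $\mathcal S$, the candidates are

$$x^t:=w^t+\sum_{i<t}\lambda_ie_i,\qquad0\le t\le N.$$

The sum lies in $B_0$, so $x^t$ is interior to $B$ for small $\eta$.

Consider (7) at $x^t$. If $j=t$, the constraint is active by (T3). If $j<t$, its left-hand side is at most $-\mu+O(\eta)<0$, by (T3) and (6). If $j>t$, then (T3) shows that the left-hand side equals

$$-\sum_{i=t}^{j-1}\eta_i\,a^{\mathrm T}p^{i+1}=-\eta_{j-1}\big(a^{\mathrm T}p^j+O(\eta)\big).$$

This is negative for small $\eta$, because (T1) gives $p^j\ne0$ and, for $j<N$, $(\nu^j)^{\mathrm T}p^j\ge-c^{\mathrm T}p^j>0$.

Consider (8) at $x^t$. If $j<t$, its left-hand side is exactly $\lambda_j$, by (T3). If $j\ge t$, it is $O(\eta)$, and the constraint holds strictly.

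Hence $x^t\in X$, and $N_X(x^t)$ is generated by $A_t$ together with those $e_j$, $j<t$, for which $\lambda_j=h\,e_j^{\mathrm T}z$.

Let $t<N$. These $e_j$ are orthogonal to $c+\nu^t$. So (T1) and (1) show that $\nu(x^t)=\nu^t$. By (T2),

$$x^t-\alpha_t(c+\theta\nu^t)-x^{t+1}=(\alpha_t-\eta_t)p^{t+1}+(\alpha_t\sigma_t-\lambda_t)e_t.$$

Both coefficients are non-negative, and the second is positive only if $\lambda_t=h\,e_t^{\mathrm T}z$. The right-hand side therefore belongs to $N_X(x^{t+1})$, which means that $x^{t+1}$ is the projection in (2). As $x^0=0$, the candidates are the iterates.

Finally, let $h':=(H+h)/2$. The point $h'z$ lies in $B_0$. It satisfies (7) by (T4) and the feasibility of $0$, and it satisfies (8) for small $\eta$. Thus $f^*\le-h'$, whereas $f(x^t)=c^{\mathrm T}w^t=O(\eta)$. For small $\eta$ this gives $\Delta_N\ge H$. □

The next lemma reduces the construction of a template to scalar inequalities. The normals oscillate in one extra coordinate, and this oscillation secures the inequality $(p^t)^{\mathrm T}(c+\nu^t)\ge0$.

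**Lemma 8** (an oscillating template). *Let $\beta>0$, and let $s_t\in(0,1)$ and $\gamma_t>0$ for $0\le t<N$. Suppose that $d_t:=\big(s_t(1-s_t)-\gamma_t^2-2\beta^2\big)^{1/2}$ is real and positive for each $t$, and that*

$$\theta\,(d_{t-1}d_t-\beta^2)\ge(1-\theta+\theta s_{t-1})\,s_t,\qquad1\le t<N.\tag{9}$$

*Put*

$$Q:=1+\theta^{-2}\Big(\beta^{-2}+\sum_{t<N}\gamma_t^{-2}\Big).$$

*Then, for all $\underline\alpha>0$ and $0<H<Q^{-1/2}$, there is a normalized linear program in $\mathbb R^{N+4}$, with $0\in X$, on which the method (2) started at $0$ gives $\Delta_N\ge H$ whenever all $\alpha_t\ge\underline\alpha$.*

**Proof.** Let $c,u,v,e_0,\dots,e_N$ be an orthonormal basis, and fix $h\in(H,Q^{-1/2})$. For $\kappa\in(0,\beta]$, to be chosen below, put

$$b_t:=1-\theta+\theta s_t\in(0,1),\qquad\delta_t:=\big(s_t(1-s_t)-\gamma_t^2-b_t^2\beta^2-\kappa^2\big)^{1/2}\ge d_t.$$

For $0\le t<N$, define $\sigma_t:=\theta\gamma_t$ and

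$$\begin{aligned}\nu^t&:=-(1-s_t)c+(-1)^t\delta_tv+b_t\beta u-\gamma_te_t+\kappa e_{t+1},\\ p^{t+1}&:=-b_tc-\theta\big((-1)^t\delta_tv+b_t\beta u+\kappa e_{t+1}\big).\end{aligned}$$

Then (T2), (T3) and $c^{\mathrm T}p^t<0$ hold by inspection. The equation in (T1) is the definition of $\delta_t$. Further, by (9),

$$(p^t)^{\mathrm T}(c+\nu^t)=-b_{t-1}s_t+\theta\big(\delta_{t-1}\delta_t-b_{t-1}b_t\beta^2+\kappa\gamma_t\big)\ge0.$$

Define $z_N:=0$ and $z_t:=(1/\theta+\kappa z_{t+1})/\gamma_t$ for $t=N-1,\dots,0$. Note that $z_t\ge1$ for $t<N$. Let

$$z:=-c+\frac u{\theta\beta}+\sum_{t<N}z_te_t.$$

Since $1-s_t+b_t/\theta=1/\theta$, we have $z^{\mathrm T}\nu^t=0$. Also $z^{\mathrm T}p^{t+1}=-\theta\kappa z_{t+1}\le0$. This proves (T4).

As $\kappa\to0$, $\|z\|^2\to Q$, so $h\|z\|<1$ for small $\kappa$. For $\mathcal S=[\underline\alpha,\infty)^N$, we then have $\underline\lambda\le\lambda_t\le1$, where

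$$\underline\lambda:=\min\{h,\ \underline\alpha\,\theta\min_t\gamma_t\}$$

does not depend on $\kappa$. The sum in (6) is at most $-\gamma_j\underline\lambda+\kappa$ for $a=\nu^j$, and at most $-\theta\kappa\underline\lambda$ for $a=p^j$. So (6) holds once $\kappa<\underline\lambda\min_t\gamma_t$, and Lemma 7 applies. □

### 3.2. Main results

**Theorem 9** (lower bounds for all step lengths above a floor). *Let $N\ge1$, $\theta\in(0,1]$ and $\underline\alpha>0$. There are a normalized linear program in $\mathbb R^{N+4}$ and a feasible starting point such that, for all $\alpha_0,\dots,\alpha_{N-1}\ge\underline\alpha$, the method (2) satisfies*

(a) $\Delta_N\ge\theta(1-r)^{3/2}r^N/23$ *if $\theta<1/2$;*

(b) $\Delta_N\ge N^{-3/2}/102$ *if $\theta=1/2$;*

(c) $\Delta_N\ge(2\theta-1)/\big(\sqrt8(\sqrt N+2)\big)$ *if $\theta>1/2$.*

**Proof.** In each case we give parameters for Lemma 8 such that $Q^{-1/2}$ strictly exceeds the stated bound.

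(a) Put $\ell:=(1-r)/4$ and $\ell_t:=\ell(r^{t-1}+r^{N-t})$ for $1\le t<N$. Choose

$$s_0:=\frac\ell2,\qquad s_t:=r^2(1-\ell_t)^2s_{t-1},\qquad\gamma_t^2:=\frac{\ell^2r^{N+t}}{32},\qquad\beta^2:=\frac{\ell^2r^{2N}}{32}.$$

Since $\sum_t\ell_t\le1/2$, we have $\prod_t(1-\ell_t)\ge1/2$. Hence $\ell r^{2t}/8\le s_t\le\ell r^{2t}/2$. It follows that

$$\beta^2\le\gamma_t^2\le\tfrac14\ell r^{N-t}s_t,\qquad d_t^2\ge s_t\big(1-s_t-\tfrac34\ell r^{N-t}\big)>0.$$

Let $t\ge1$ and $G:=\sqrt{s_{t-1}s_t}\ge s_t$. Both $d_{t-1}^2/s_{t-1}$ and $d_t^2/s_t$ are at least $1-s_{t-1}-\frac34\ell r^{N-t}>0$. Therefore

$$d_{t-1}d_t-\beta^2\ge G\big(1-s_{t-1}-\ell r^{N-t}\big)\ge G(1+s_{t-1}-\ell_t),$$

where the last step uses $2s_{t-1}\le\ell r^{t-1}$. On the other hand, $s_t=r(1-\ell_t)G$, so

$$(r^{-1}+s_{t-1})s_t=G(1+rs_{t-1})(1-\ell_t)\le G(1+s_{t-1}-\ell_t).$$

These two inequalities prove (9). Summing a geometric series,

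$$Q\le1+\frac{512}{\theta^2(1-r)^3r^{2N}}<\frac{23^2}{\theta^2(1-r)^3r^{2N}}.$$

(b) Choose

$$\gamma_t:=\beta:=\frac1{36N},\qquad s_t:=18\beta^2(2N-t).$$

Then $36\beta^2\le s_t\le\beta$, so $d_t^2\ge y_t:=s_t-4\beta^2\ge32\beta^2$. Since $y_{t-1}=y_t+18\beta^2$,

$$d_{t-1}d_t\ge\sqrt{y_t(y_t+18\beta^2)}\ge y_t+6\beta^2.$$

Thus $d_{t-1}d_t-\beta^2\ge s_t+\beta^2\ge(1+s_{t-1})s_t$, which is (9). Moreover,

$$Q=1+4(N+1)(36N)^2<102^2N^3.$$

(c) Put $s_t:=s:=(2\theta-1)/(4\theta)$ and $K:=(2\theta-1)^2/8$. Then

$$\theta^2s(1-s)-\theta(1-\theta+\theta s)s=\theta s(2\theta-1-2\theta s)=K.$$

Choose $\gamma_t$ and $\beta$ by

$$\theta^2\gamma_t^2=\frac{K\sqrt N}{\sqrt N+\sqrt3},\qquad\theta^2\beta^2=\frac K{\sqrt3(\sqrt N+\sqrt3)}.$$

Then $\theta^2(\gamma_t^2+3\beta^2)=K$, so $\theta(d_t^2-\beta^2)=(1-\theta+\theta s)s>0$. Hence (9) holds with equality. Finally,

$$Q=1+\frac{(\sqrt N+\sqrt3)^2}K<\frac{(\sqrt N+2)^2}K.\qquad\square$$

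**Remark 10** (*on the step length rules covered*). Any predetermined positive sequence is covered by taking $\underline\alpha=\min_{t<N}\alpha_t$. The same holds with the scaled directions of [7, Eqs. (10) and (14)]: since $\|c+\theta\nu(x)\|\le1$, scaling does not shorten the steps. Polyak's rule

$$\alpha_t=\omega\,\frac{f(x^t)-f^*}{\|c+\theta\nu(x^t)\|^2},\qquad\omega>0,$$

is also covered. If $H$ is the bound in the theorem, take $\underline\alpha=\omega H$. By induction, each of $x^0,\dots,x^N$ has error at least $H$, so the next step length is at least $\underline\alpha$. The theorem applies equally to any line search over $[\underline\alpha,\infty)$.

**Remark 11** (*ergodic sequences and saddle points*). As $f$ is linear, the bounds hold at every convex combination of $x^0,\dots,x^N$. In the saddle-point setting of [7], take $\mathcal L(x,y)=c^{\mathrm T}x-y^2$ on $X\times[-1,1]$. The duality gap at $(x,y)$ is $f(x)-f^*+y^2$. So the bounds persist for a smooth saddle function, with exact and unique subproblem solutions, under any averaging of the iterates.

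A second template shows that the constant in Theorem 3(c) is the best possible for non-increasing step lengths.

**Theorem 12** (sharp constant for non-increasing step lengths). *Let $N\ge1$, $1/2<\theta\le1$ and $\underline\alpha>0$. There are a normalized linear program in $\mathbb R^{N+2}$ and a feasible starting point such that, whenever $\alpha_0\ge\dots\ge\alpha_{N-1}\ge\underline\alpha$, the method (2) satisfies*

$$\Delta_N\ge\frac{\sqrt{2\theta}-1}{\sqrt{N+1}}.$$

**Proof.** Put $m:=\sqrt{2\theta}=1+\sigma$, $k:=m-\theta$ and $\rho:=k/\theta\in(0,1)$. In an orthonormal basis $c,e_0,\dots,e_N$, define

$$v^N:=-\frac{\sqrt\sigma}m\,e_N,\qquad v^t:=-\frac\sigma\theta\,e_t-\rho v^{t+1}\quad(t<N).$$

Since $\theta^2-k^2=m(2\theta-m)=m^2\sigma$, backward induction gives $\|v^t\|^2=\sigma/m^2$ for all $t$. Let

$$\nu^t:=-\frac cm+v^t,\qquad p^t:=k\nu^t,\qquad\sigma_t:=\sigma,$$

where $\nu^N$ serves only to define $p^N$. Then $(\nu^t)^{\mathrm T}(c+\nu^t)=(1+\sigma-m)/m^2=0$ and $c^{\mathrm T}p^t=-k/m$, which gives (T1). Relation (T3) is clear, and (T2) follows from

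$$-(c+\theta\nu^t)=-\frac km\,c+\sigma e_t+kv^{t+1}=\sigma e_t+p^{t+1}.$$

Take

$$z:=-c+\frac1\sigma\sum_{t<N}e_t+\frac1{\sqrt\sigma}\,e_N.$$

Then $z^{\mathrm T}\nu^N=0$, and (T2) gives $\theta z^{\mathrm T}\nu^t=-kz^{\mathrm T}\nu^{t+1}$. So all these products vanish, and (T4) holds. As $\sigma^2+\sigma\le2-\sqrt2<1$,

$$\|z\|^2=\frac{N+\sigma^2+\sigma}{\sigma^2}<\frac{N+1}{\sigma^2}.$$

We may therefore choose $h$ with $H:=\sigma/\sqrt{N+1}<h<1/\|z\|$.

It remains to verify (6). The numbers $\lambda_t=\min\{\alpha_t\sigma,h/\sigma\}$ are non-increasing and at least $\underline\lambda:=\min\{\underline\alpha\sigma,h/\sigma\}$. The alternating sum estimate gives

$$\sum_{i=j}^{t-1}\lambda_i(\nu^j)^{\mathrm T}e_i=-\frac\sigma\theta\sum_{i=j}^{t-1}(-\rho)^{i-j}\lambda_i\le-\frac\sigma\theta(1-\rho)\underline\lambda.$$

The sum for $p^j$ is $k$ times this one. Lemma 7 completes the proof. □

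We conclude by stating the results in minimax form. Let $E_N(\theta)$ be the infimum, over predetermined positive step lengths, of the supremum of $\Delta_N$ over normalized linear programs of all dimensions and all feasible starting points. Define $E_N^{\downarrow}(\theta)$ in the same way, with non-increasing step lengths. Theorems 3, 9 and 12 give the following.

**Theorem 13** (the threshold $\theta=1/2$). *For fixed $\theta$ and $N\to\infty$,*

$$E_N(\theta)=\begin{cases}\Theta\big((\theta/(1-\theta))^N\big),&0<\theta<1/2,\\ \Theta(N^{-3/2}),&\theta=1/2,\\ \Theta(N^{-1/2}),&1/2<\theta\le1.\end{cases}$$

*In the last case, $\sqrt N\,E_N^{\downarrow}(\theta)\to\sqrt{2\theta}-1$.*

## 4. Further research

Our polytopes have a dimension that grows with $N$, and they depend on $\underline\alpha$. We have not determined the rates in fixed dimension, nor whether one polytope can give these bounds for all positive step lengths at once. For $\theta=1$ and step lengths that need not be monotone, our results place the leading constant between $1/\sqrt8\approx0.354$ and $\sqrt2-1\approx0.414$.

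For smooth convex objectives, Theorem 5 gives the rate $O(1/N)$ when $\theta<1/2$, and Theorem 9 excludes such a dimension-free guarantee when $\theta>1/2$. The case $\theta=1/2$ remains open.

The lower bounds concern specially constructed feasible sets, and do not contradict the numerical gains reported in [6]. They do suggest testing whether a fraction $\theta$ slightly below $1/2$ retains those gains.

## References

[1] G. d'Antonio, A. Frangioni, Convergence analysis of deflected conditional approximate subgradient methods, SIAM Journal on Optimization 20 (2009) 357–386.

[2] Y. Drori, M. Teboulle, An optimal variant of Kelley's cutting-plane method, Mathematical Programming 160 (2016) 321–351.

[3] J. Eckstein, D.P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, Mathematical Programming 55 (1992) 293–318.

[4] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM Journal on Control and Optimization 29 (1991) 403–419.

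[5] E. Hairer, G. Wanner, Solving Ordinary Differential Equations II: Stiff and Differential-Algebraic Problems, second ed., Springer-Verlag, Berlin, 1996.

[6] T. Larsson, M. Patriksson, A.-B. Strömberg, Conditional subgradient optimization—theory and applications, European Journal of Operational Research 88 (1996) 382–403.

[7] T. Larsson, M. Patriksson, A.-B. Strömberg, On the convergence of conditional ε-subgradient methods for convex programs and convex–concave saddle-point problems, European Journal of Operational Research 151 (2003) 461–473.

[8] E. Levin, J. Kileel, N. Boumal, Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy, Mathematical Programming 199 (2023) 831–864.

[9] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, John Wiley & Sons, New York, 1983.

[10] R. Schneider, A. Uschmajew, Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality, SIAM Journal on Optimization 25 (2015) 622–646.

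[11] A.B. Taylor, J.M. Hendrickx, F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, SIAM Journal on Optimization 27 (2017) 1283–1313.

[12] Z. Zhu, Y. Zhang, Y. Xia, Minimax strong duality and sharp convex-hull limits for the projected subgradient method, arXiv:2611.36204, 2026.
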